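\documentclass[twocolumn,nameyear]{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[authoryear,round]{natbib}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\Acal}{{\mathcal A}}
\newcommand{\Bcal}{{\mathcal B}}
\newcommand{\Dcal}{{\mathcal D}}
\newcommand{\Gcal}{{\mathcal G}}
\newcommand{\Pcal}{{\mathcal P}}
\newcommand{\Rcal}{{\mathcal R}}
\newcommand{\nom}{\mathrm{nom}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Arg}{\operatorname{Arg}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textit{#1.}}{\hfill$\square$}

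\begin{document}

\begin{frontmatter}

\title{Gap-Free Disturbance Observers for Minimum-Phase Plants:\\ An Exact Phase Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Disturbance observer, Robust stability, Q-filter synthesis, Conformal mapping
\end{keyword}

\begin{abstract}
This paper determines when the Q-filter of a linear disturbance observer (DOB) can be chosen so that every bandwidth is robustly stabilizing. The plants form a compact connected family of scalar minimum-phase systems of fixed order and relative degree, all stabilized by the outer-loop controller. We prove that such a filter exists if and only if the DOB-free closed loops lag the nominal one by less than $180^\circ$ and their relative Nichols plot does not meet its translates by nonzero multiples of $360^\circ$. The filter is built by conformal mapping, and the same test gives the exact infimum of the worst-case $H_\infty$ norm over all bandwidths. For convex families, a lag above $180^\circ$ forces on every filter of every order a destabilizing band whose relative width has a common positive lower bound. Nevertheless, for every convex family in this class, one additional fixed block in the DOB, with a suitable filter, makes all bandwidths stabilizing. A second-order example illustrates the stability results.
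\end{abstract}

\end{frontmatter}

\section{Introduction}

The disturbance observer (DOB) is attractive because it is added to an existing loop and tuned by one number, the time constant $\tau$ of its Q-filter~\citep{Ohnishi87,Shim16}. For minimum-phase plants, a suitable filter makes all sufficiently small $\tau$ robustly stabilizing~\citep{ShimJo09,Shim16}, and bandwidth constraints for particular filters were derived by \citet{Sariyildiz13}. For a given filter and an interval plant family, \citet{ChangKim26} computed the whole set of admissible $\tau$, proved that it is a finite union of open intervals, and showed that it can be disconnected. \citet{KimChen26} then optimized an $H_\infty$ criterion over this set, again for a given filter. A disconnected set means that the bandwidth cannot be turned from one safe value to another without losing robust stability on the way. These works leave open whether a better filter would remove the gaps. Quantifier elimination answers this only for one filter order at a time.

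This paper answers the question for all orders at once. We consider compact connected families of scalar minimum-phase plants stabilized by the outer-loop controller; the last two properties are necessary apart from imaginary-axis cases. Theorem~\ref{thm:main} gives a necessary and sufficient phase condition for the existence of a filter without gaps. The condition is asymmetric: a lag of $180^\circ$ relative to the nominal loop rules out every filter, whereas a larger lead can be harmless. Theorem~\ref{thm:perf} extends it to $H_\infty$ performance. For convex families, Theorem~\ref{thm:gap} shows that a lag above $180^\circ$ produces a gap that no increase in filter order can shrink to zero, and Theorem~\ref{thm:repair} shows that all gaps can be removed once the DOB contains one block that is not scaled with $\tau$. For interval families with rational data, the condition is decidable in polynomial time.

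Several classical ideas are used. Steering a loop around plant templates on the Nichols chart goes back to \citet{Bode45} and \citet{HorowitzSidi72}. Conformal maps solve the gain- and phase-margin problems~\citep{Tannenbaum80,Khargonekar85}, where a transfer function must omit a fixed set on the whole right half-plane. Here only the positive-frequency half of a Nyquist curve must avoid a set, which is the source of the asymmetry. The phase-centering step in Theorem~\ref{thm:repair} comes from robust strictly positive real synthesis~\citep{Anderson90}; related multipliers give the convex parameterization of robust controllers of \citet{Rantzer94}.

\section{Problem Formulation}\label{sec:problem}

Let $\HH$ be the closed right half-plane together with $\infty$. A \textit{unit} is a real rational function with no pole and no zero in $\HH$. Principal branches are written $\Log$ and $\Arg$, and $\|\cdot\|$ is the spectral norm.

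Each plant $P=N/D\in\Pcal$ is given by coprime real polynomials of fixed degrees $n-\nu$ and $n$, where $1\le\nu\le n$. We identify $P$ with the coefficient vector of $(N,D)$ and assume that $\Pcal$ is compact and connected. Convexity of $\Pcal$ refers to these vectors. An \textit{interval family}, as in \citet{ChangKim26}, is a box. The nominal model $P_\nom=N_\nom/D_\nom$ belongs to $\Pcal$, and the outer-loop controller $C=N_C/D_C$ is proper and in coprime form.

A \textit{Q-filter} is a real rational function $Q=N_Q/D_Q$, in coprime form and of any order, with $D_Q$ Hurwitz, $Q(0)=1$, and relative degree at least $\nu$. It has \textit{type} $(\mu,\rho)$ if $1-Q$ has a zero of order $\mu$ at the origin and $Q$ has relative degree $\rho$. With reference $r$, disturbance $d$, error $e=r-y$, and output $y=Pu$, the DOB loop is
\begin{equation}\label{eq:loop}
u=\bar u+d,\qquad \bar u=Ce-Q(\tau s)\big(P_\nom^{-1}y-\bar u\big).
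\end{equation}
The \textit{admissible set} $\Rcal(Q)$ consists of all $\tau>0$ for which \eqref{eq:loop} is internally stable for every $P\in\Pcal$. We call $Q$ \textit{gap-free} if $\Rcal(Q)=(0,\infty)$.

Put $\chi_P:=DD_C+NN_C$ and $\chi_\nom:=\chi_{P_\nom}$. The following test is \citet[Lemma~1]{ChangKim26} with its terms regrouped.

\begin{lemma}\label{lem:delta}
We have $\tau\in\Rcal(Q)$ if and only if
\begin{equation}\label{eq:delta}
\delta(s;\tau;P):=\chi_PN_\nom(D_Q-N_Q)+\chi_\nom NN_Q,
\end{equation}
with $N_Q,D_Q$ evaluated at $\tau s$, is Hurwitz for all $P\in\Pcal$.
\end{lemma}

The next assumption is in force in all results below.

\begin{assumption}\label{ass}
For every $P\in\Pcal$, the polynomials $N$ and $\chi_P$ are Hurwitz.
\end{assumption}

\begin{remark}\label{rem:ass}
On compact subsets of the open right half-plane, $\delta/D_Q$ tends uniformly to $\chi_\nom N$ as $\tau\to0$ and to $\chi_PN_\nom$ as $\tau\to\infty$. By Hurwitz's theorem, no filter is gap-free if some $N$ or $\chi_P$ has a root with positive real part. Thus Assumption~\ref{ass} leaves undecided only families with roots on the imaginary axis.
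\end{remark}

Define the \textit{relative response}
\begin{equation}\label{eq:M}
M_P:=\frac{N\chi_\nom}{N_\nom\chi_P}
=\frac{P/(1+PC)}{P_\nom/(1+P_\nom C)},
\end{equation}
which compares the actual and nominal loops without the DOB. It is a unit, and
\begin{equation}\label{eq:F}
\begin{split}
\delta&=\chi_PN_\nom D_Q\,F,\\
F&:=1-Q(\tau s)+Q(\tau s)M_P(s).
\end{split}
\end{equation}
Solving \eqref{eq:loop} gives $(1+PC)Fu=Cr+(1-Q)d$. Hence the transfer matrix from $(r,d)$ to $(e,u)$ is
\begin{equation}\label{eq:T}
T=\frac{(1-Q)T_0+QM_PT_1}{1-Q+QM_P},
\end{equation}
where $Q$ is evaluated at $\tau s$ and
\begin{align*}
T_0&:=\frac{1}{1+PC}\begin{bmatrix}1&-P\\ C&1\end{bmatrix},\\
T_1&:=\frac{1}{1+P_\nom C}\begin{bmatrix}1&0\\ P_\nom C/P&0\end{bmatrix}
\end{align*}
are stable and proper.

\begin{problem}
Given $\Pcal$, $P_\nom$, and $C$, decide whether a gap-free Q-filter exists, and construct one if it does.
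\end{problem}

\section{Main Result}\label{sec:main}

We first turn the absence of gaps into the requirement that a plane curve avoid a fixed set. We then determine which sets can be avoided, which yields the existence theorem and its performance version. The last subsection treats convex families.

\subsection{Reformulation of the Gap-Free Condition}

For a Q-filter $Q$, define
\[
W(z):=1-1/Q(z).
\]
Then $W(0)=0$, $W(\infty)=\infty$, and $W\ne1$ on $\HH$. For $w\in\CC$ and $z\in\HH$,
\begin{equation}\label{eq:zero}
1-Q(z)+wQ(z)=0\iff W(z)=w.
\end{equation}

\begin{proposition}\label{prop:avoid}
A Q-filter is gap-free if and only if $W(\ii\xi)\neq M_P(\ii\omega)$ for all $\xi,\omega\in(0,\infty)$ and $P\in\Pcal$.
\end{proposition}
\begin{proof}
By \eqref{eq:F} and \eqref{eq:zero}, equality holds exactly when $\delta(\ii\omega;\xi/\omega;P)=0$. This proves necessity. Conversely, suppose that equality never holds, and fix $\tau$. Since $\delta$ is real and $F(0)=M_P(0)\ne0$, no $\delta(\cdot;\tau;P)$ has an imaginary root. The degree of $\delta$ is independent of $P$ because $F(\infty)=1$. The number of right-half-plane roots is therefore constant on the connected set $\Pcal$. It is zero at $P_\nom$, where $\delta=\chi_\nom N_\nom D_Q$.
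\end{proof}

The map $(P,s)\mapsto M_P(s)$ is continuous and nonzero on $\Pcal\times\HH$, and $M_{P_\nom}=1$. By connectedness, $M_P>0$ on $[0,\infty]$. As $\HH$ is contractible, there is a unique jointly continuous logarithm $m_P(s)$ of $M_P(s)$ that is real on $[0,\infty]$. Define
\begin{align*}
\theta_P(\omega)&:=\im m_P(\ii\omega),\\
\Gcal&:=\{m_P(\ii\omega):P\in\Pcal,\ \omega\in[0,\infty]\}.
\end{align*}
Thus $\theta_P$ is the unwrapped phase of $M_P$, and $\Gcal$ is the Nichols plot of all relative responses, with phase drawn vertically. The set $\Gcal$ is compact and connected and contains $0$.

We call a set $G\subset\CC$ \textit{passable} if
\begin{enumerate}
\item[(P1)] $\im\zeta>-\pi$ for all $\zeta\in G$, and
\item[(P2)] $G\cap(G+2\pi\ii k)=\emptyset$ for all integers $k\ne0$.
\end{enumerate}
Condition (P2) says that $\exp$ is injective on $G$. It holds whenever $G$ lies in an open horizontal strip of height $2\pi$.

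\subsection{Existence and Construction of Gap-Free Filters}

\begin{theorem}\label{thm:main}
Let $\Pcal$ be compact and connected and satisfy Assumption~\ref{ass}. The following statements are equivalent.
\begin{enumerate}
\item[(i)] A gap-free Q-filter exists.
\item[(ii)] The set $\Gcal$ is passable.
\item[(iii)] For all integers $\mu\ge1$ and $\rho\ge\nu$, there is a gap-free Q-filter of type $(\mu,\rho)$ such that $\|T\|_\infty$ is bounded uniformly in $\tau>0$ and $P\in\Pcal$.
\end{enumerate}
\end{theorem}

In particular, faster roll-off and rejection of higher-degree polynomial disturbances have no effect on existence. The proof rests on two lemmas. The first is stated for a general ray, for later use in Theorem~\ref{thm:gap}.

\begin{lemma}\label{lem:nec}
Let $Q$ be a Q-filter, $0<\varphi\le\pi/2$, and $E\subset\CC$ a connected set containing $0$. If $W(\xi e^{\ii\varphi})\notin\exp E$ for all $\xi>0$, then $E\cup(\operatorname{cl}E\cap\RR)$ is passable.
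\end{lemma}
\begin{proof}
The curve $\{W(\xi e^{\ii\varphi}):\xi\in[0,\infty]\}$ is compact in the Riemann sphere, contains $0$ and $\infty$, and misses $1$. Let $\Omega$ be the component of its complement that contains $1$. For $w\in\Omega$, the function
\[
f_w(z):=1+(w-1)Q(z)
\]
has no zero on the ray $\Arg z=\varphi$ by \eqref{eq:zero}, and $f_w(0)=w$, $f_w(\infty)=1$. Continue $\log f_w$ along the ray from the value $0$ at infinity, and let $\ell(w)$ be the value reached at the origin. Then $\ell$ is continuous, $e^{\ell(w)}=w$, and $\ell(1)=0$. Hence $\ell$ is a holomorphic logarithm on $\Omega$.

Let $w\in\Omega$ be nonreal. Since $Q$ is real on $[0,\infty]$, $f_w$ maps this half-line into the straight line through $w$ and $1$, which misses $0$. The argument of $f_w$ therefore changes by $-\Arg w$ from $z=0$ to $z=\infty$. It changes by $\im\ell(w)$ on the way back along the ray. Since $f_w$ has no pole in $\HH$, the argument principle gives
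\[
\im\ell(w)-\Arg w=2\pi Z\ge0,
\]
where $Z$ counts the zeros of $f_w$ with $0<\Arg z<\varphi$. By continuity, $\im\ell\ge-\pi$ on all of $\Omega$. The inequality is strict because $\ell$ is an open map.

The set $\exp E$ is connected and contains $1$, so it lies in $\Omega$. On $E$, the continuous function $\ell(e^\zeta)-\zeta$ takes values in $2\pi\ii\ZZ$ and vanishes at $0$. Hence $\ell(e^\zeta)=\zeta$ on $E$, and $E$ is passable.

Real points satisfy (P1) and have distinct exponentials. Finally, let $\zeta\in\operatorname{cl}E\cap\RR$ and $\zeta'\in E$ satisfy $e^\zeta=e^{\zeta'}$. Then $e^\zeta\in\Omega$, and continuity gives $\zeta=\ell(e^\zeta)=\zeta'$.
\end{proof}

\begin{lemma}\label{lem:suf}
Let $G\subset\CC$ be compact, connected, and passable, with $0\in G$. For all integers $\mu\ge1$ and $\rho\ge\nu$, there is a Q-filter of type $(\mu,\rho)$ such that $W(\ii\xi)\notin\exp G$ for all $\xi\in[0,\infty]$.
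\end{lemma}
\begin{proof}
\textit{A separating line.} Put $G_k:=G+2\pi\ii k$ and $h:=\max_G\im\zeta\ge0$, and define
\begin{align*}
\Acal&:=\{\im\zeta\le-\pi\}\cup\textstyle\bigcup_{k<0}G_k,\\
\Bcal&:=\{\im\zeta\ge h\}\cup\textstyle\bigcup_{k\ge0}G_k.
\end{align*}
The set $\Acal$ is connected because $2\pi\ii k\in G_k$. The set $\Bcal$ is connected because $G_k$ reaches the height $h+2\pi k$. They are disjoint by (P1), (P2), and $\Acal\subset\{\im\zeta\le h-\pi\}$. Each is the union of a horizontal half-plane and a compact set, so their distance is positive.

Tile the plane by closed congruent squares of diameter less than this distance, in horizontal rows, with consecutive rows offset by half a side. Let $\Acal'$ be the union of the squares that meet $\Acal$. Then $\Acal$ lies in the interior of $\Acal'$, and $\partial\Acal'$ misses $\Acal\cup\Bcal$. Exactly three squares meet at each vertex, so $\partial\Acal'$ is a disjoint union of simple polygonal curves. Outside a bounded set, it consists of two opposite horizontal half-lines. These must belong to the same component, a simple polygonal line $\Gamma_0$. By the Jordan curve theorem, $\Gamma_0$ has a lower and an upper side. Being connected, $\Acal$ lies on the lower side and $\Bcal$ on the upper side.

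Choose $R$ so that $|\re\zeta|<R$ contains $G$ and all corners of $\Gamma_0$. Move the half-lines of $\Gamma_0$ in $\re\zeta\le-R$ and $\re\zeta\ge R$ to the heights $-\pi+\mu\pi/2$ and $-\pi+\rho\pi/2$, respectively, and reconnect them by vertical segments. The result is a simple polygonal line $\Gamma\subset\{\im\zeta>-\pi\}$, and no point with $|\re\zeta|<R$ has changed sides. Let $\Dcal_+$ be the region between $\im\zeta=-\pi$ and $\Gamma$. The points $2\pi\ii k$ lie above $\Gamma$ for $k\ge0$ and below $\im\zeta=-\pi$ for $k<0$. Since $\Dcal_+$ has bounded height, there is $\epsilon>0$ with
\begin{equation}\label{eq:dist}
\begin{split}
\operatorname{dist}(\Gamma,\,G+2\pi\ii\ZZ)&\ge\epsilon,\\
\operatorname{dist}(\Dcal_+,\,2\pi\ii\ZZ)&\ge\epsilon.
\end{split}
\end{equation}

\textit{A conformal map.} Let $\Dcal\supset\RR$ be the polygonal channel between $\Gamma+\ii\pi$ and its complex conjugate. Its ends are half-strips of widths $\mu\pi$ and $\rho\pi$. Let $g$ map the open right half-plane conformally onto $\Dcal$, with $g(1)=0$ and $g'(1)>0$. By uniqueness, $g$ commutes with conjugation. Hence it maps $(0,\infty)$ increasingly onto $\RR$ and the first quadrant onto $\Dcal_++\ii\pi$. Its boundary extension maps the positive imaginary axis onto $\Gamma+\ii\pi$.

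The Schwarz--Christoffel formula for a polygon with vertices at infinity~\citep[Chapter~2]{Driscoll02} gives
\begin{equation}\label{eq:SC}
g'(z)=\frac{c}{z}\prod_j(z^2+\xi_j^2)^{b_j}.
\end{equation}
Here $\ii\xi_j$, $\xi_j>0$, are the preimages of the corners of $\Gamma+\ii\pi$, and $(1+b_j)\pi$ are the interior angles there. The angle sum of the polygon gives $\sum_jb_j=0$. Thus $zg'(z)$ is analytic at $0$ and $\infty$. Its values there are the widths of the two ends divided by $\pi$, namely $\mu$ and $\rho$. Consequently,
\[
v(z):=g(z)-\mu\Log z-(\rho-\mu)\Log(1+z)
\]
extends continuously to $\HH$.

\textit{A rational filter.} In the variable $(1-z)/(1+z)$, the function $e^v$ is holomorphic in the unit disc, continuous and nonzero on its closure, and has real Taylor coefficients. Its Fej\'er means converge uniformly. Hence there is a unit $V=e^{v+\eta}$ with $|\eta|<\epsilon$ on $\HH$. Set
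\begin{equation}\label{eq:Qdesign}
Q(z):=\frac{1}{1+z^\mu(1+z)^{\rho-\mu}V(z)}.
\end{equation}
Then $W=\exp(g-\ii\pi+\eta)$ on $\HH\setminus\{0,\infty\}$, while $W(0)=0$ and $W(\infty)=\infty$. The second bound in \eqref{eq:dist} shows that $W\ne1$ on the closed first quadrant, and thus on $\HH$ by symmetry. Therefore $Q$ is a Q-filter, and its type is $(\mu,\rho)$. The first bound gives $W(\ii\xi)\notin\exp G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (i). By Proposition~\ref{prop:avoid}, Lemma~\ref{lem:nec} applies with $\varphi=\pi/2$ and
\[
E=\{m_P(\ii\omega):P\in\Pcal,\ 0<\omega<\infty\}.
\]
The remaining points of $\Gcal$ lie in $\operatorname{cl}E\cap\RR$, so (ii) holds.

Assume (ii), and take $Q$ from Lemma~\ref{lem:suf} with $G=\Gcal$. It is gap-free by Proposition~\ref{prop:avoid}. By \eqref{eq:zero}, the continuous function $1-Q(\ii\xi)+Q(\ii\xi)M_P(\ii\omega)$ has no zero on the compact set $[0,\infty]^2\times\Pcal$. It is thus bounded away from zero, and \eqref{eq:T} gives (iii). Clearly (iii) implies (i).
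\end{proof}

The proof yields the following design procedure, which makes no attempt to minimize the filter order.
\\
\textbf{Step 1:} Plot $\Gcal$. If it is not passable, no filter is gap-free.
\\
\textbf{Step 2:} Otherwise, draw the line $\Gamma$ between $\Acal$ and $\Bcal$, with end heights set by $\mu$ and $\rho$, and compute the map \eqref{eq:SC}.
\\
\textbf{Step 3:} Approximate $e^v$ by a unit $V$ with logarithmic error below $\epsilon$, and use \eqref{eq:Qdesign}.

\subsection{Optimal Performance over All Bandwidths}

Fix stable proper real rational weights $Y_1,Y_2$, and put $H:=Y_1TY_2$ and $H_j:=Y_1T_jY_2$, $j=0,1$. For a gap-free $Q$, let
\begin{align*}
J(Q)&:=\sup_{\tau>0,\ P\in\Pcal}\|H\|_\infty,\\
\gamma_0&:=\max_{P\in\Pcal}\max\{\|H_0\|_\infty,\|H_1\|_\infty\}.
\end{align*}
Letting $\tau\to\infty$ and $\tau\to0$ in \eqref{eq:T} at fixed frequency shows that $J(Q)\ge\gamma_0$. For $\gamma>\gamma_0$, define
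\begin{align*}
X_\gamma(P,\omega)&:=\{x\in\CC:\|H_1-xH_0\|\ge\gamma|1-x|\},\\
\Gcal_\gamma&:=\bigcup_{P,\,\omega}\big(m_P(\ii\omega)+\Log X_\gamma(P,\omega)\big),
\end{align*}
where $H_0,H_1$ are evaluated at $\ii\omega$, $P\in\Pcal$, and $\omega\in[0,\infty]$. Every $x\in X_\gamma$ satisfies $\gamma|1-x|\le\gamma_0(1+|x|)$, so it lies in a fixed compact subset of $\CC\setminus(-\infty,0]$. Hence $\Gcal_\gamma$ is well defined and compact. It contains $\Gcal$ because $1\in X_\gamma$.

\begin{theorem}\label{thm:perf}
Under the hypotheses of Theorem~\ref{thm:main}, let $\gamma>\gamma_0$. A gap-free Q-filter with $J(Q)<\gamma$ exists if and only if $\Gcal_\gamma$ is passable, and it can then be given any type $(\mu,\rho)$ with $\mu\ge1$, $\rho\ge\nu$. Consequently, with $\inf\emptyset=\infty$,
\[
\inf_{Q\text{ gap-free}}J(Q)=\inf\{\gamma>\gamma_0:\Gcal_\gamma\text{ is passable}\}.
\]
\end{theorem}
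\begin{proof}
Put $\xi=\tau\omega$. If $Q(\ii\xi)=0$, then $H(\ii\omega)=H_0(\ii\omega)$. Otherwise, with $x=W(\ii\xi)/M_P(\ii\omega)$, equation~\eqref{eq:T} reads
\begin{equation}\label{eq:Hx}
H=\frac{H_1-xH_0}{1-x}=H_0+\frac{H_1-H_0}{1-x}.
\end{equation}
Let $x\in X_\gamma\setminus\{1\}$. The convex function $t\mapsto\|H_0+t(H_1-H_0)/(1-x)\|$ is below $\gamma$ at $t=0$ and at least $\gamma$ at $t=1$, hence at least $\gamma$ for $t\ge1$. Thus $X_\gamma$ is star-shaped about $1$, and $\Gcal_\gamma$ is connected.

Suppose that $\Gcal_\gamma$ is passable, and take $Q$ from Lemma~\ref{lem:suf} with $G=\Gcal_\gamma$. It is gap-free since $\Gcal\subset\Gcal_\gamma$. Regard $\xi$ and $\omega$ as independent in \eqref{eq:T}. Then $\|H\|$ is continuous on $[0,\infty]^2\times\Pcal$, and it is everywhere below $\gamma$ by \eqref{eq:Hx}. Compactness gives $J(Q)<\gamma$.

Conversely, let $Q$ be gap-free with $J(Q)<\gamma'<\gamma$. Let $E$ be the part of $\Gcal_{\gamma'}$ generated by $0<\omega<\infty$. It is connected and contains $0$. Proposition~\ref{prop:avoid} and \eqref{eq:Hx} give $W(\ii\xi)\notin\exp E$ for $\xi>0$. By Lemma~\ref{lem:nec}, it suffices to show that each $\zeta=m_P(\ii\omega)+\Log x$ with $x\in X_\gamma(P,\omega)$ lies in $E\cup(\operatorname{cl}E\cap\RR)$. This is clear if $0<\omega<\infty$ or $x=1$. Otherwise, $\omega\in\{0,\infty\}$, and $x$ satisfies the inequality defining $X_{\gamma'}$ strictly. For $\omega'\in(0,\infty)$ close to $\omega$, the point $x':=xM_P(\ii\omega)/M_P(\ii\omega')$ then lies in $X_{\gamma'}(P,\omega')$, and $\zeta=m_P(\ii\omega')+\Log x'\in E$.
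\end{proof}

\subsection{Unavoidable Gaps and Their Removal}

Let $\Pcal$ now be convex. For $P,P'\in\Pcal$ with numerators $N,N'$, the ratios $N/N'$ and $\chi_P/\chi_{P'}$ omit $(-\infty,0]$ on $\HH$. Otherwise, a convex combination of $P$ and $P'$ would violate Assumption~\ref{ass} or lose degree. Therefore
\begin{equation}\label{eq:spread}
\theta_P-\theta_{P'}=\Arg\frac{N}{N'}-\Arg\frac{\chi_P}{\chi_{P'}}\in(-2\pi,2\pi),
\end{equation}
with the polynomials evaluated at $\ii\omega$. This makes Step~1 an exact finite test.

\begin{proposition}\label{prop:test}
For interval families that satisfy Assumption~\ref{ass}, with all data rational, the existence of a gap-free Q-filter is decidable in time polynomial in the length of the data.
\end{proposition}
\begin{proof}
Put $a=N/N_\nom$ and $b=\chi_P/\chi_\nom$ at $\ii\omega$, so that $\theta_P=\Arg a-\Arg b\in(-2\pi,2\pi)$. By connectedness, (P1) fails for $\Gcal$ exactly when $\theta_P=-\pi$ somewhere, that is, when $a/b<0$ and $\im a<0$ for some $(P,\omega)$. Condition (P2) fails exactly when two such pairs give
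\[
a/b=a'/b',\quad \Arg a>\Arg b,\quad \Arg a'<\Arg b'.
\]
Only $0<\omega<\infty$ matters, since $\theta_P(0)=\theta_P(\infty)=0$. Comparing two principal arguments is a fixed semialgebraic condition.

For $\omega>0$, the values $N(\ii\omega)$ and $D(\ii\omega)$ range independently over two axis-parallel rectangles whose bounds are polynomials in $\omega$. Taking $\omega$ and the real and imaginary parts of these values as variables, each failure becomes an existential sentence in at most ten real variables. Its polynomials are bounded in number and have degree $O(n+\deg D_C)$. Sentences in a fixed number of real variables are decidable in time polynomial in the number, degrees, and coefficient lengths of their polynomials~\citep[Chapter~13]{Basu06}. Theorem~\ref{thm:main} completes the proof.
\end{proof}

Theorem~\ref{thm:main} does not exclude that an unavoidable gap becomes negligible for filters of high order. The next result does so when the lag exceeds $180^\circ$.

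\begin{theorem}\label{thm:gap}
Let $\Pcal$ be compact and convex and satisfy Assumption~\ref{ass}. Suppose that $\theta_P(\omega)<-\pi$ for some $P\in\Pcal$ and $\omega>0$. Then there exist $s_0$ with $\re s_0>0$ and $\kappa>1$, both independent of the filter, with the following property. For every Q-filter $Q$, there is $\tau_0>0$ such that $s_0$ is a root of \eqref{eq:delta} at $\tau=\tau_0$ for some plant in $\Pcal$, and
\[
[\tau_0/\kappa,\ \kappa\tau_0]\cap\Rcal(Q)=\emptyset.
\]
\end{theorem}
\begin{proof}
Let $P_\lambda$, $\lambda\in[0,1]$, be the coefficient segment from $P_\nom$ to $P$. By continuity, there are $\lambda_0\in(0,1)$ and $s_0=\omega e^{\ii\varphi}$ with $\pi/4<\varphi<\pi/2$ such that $\im m_{P_{\lambda_0}}(s_0)<-\pi$. The set $\{m_{P_\lambda}(s_0):0\le\lambda\le\lambda_0\}$ is connected, contains $0$, and violates (P1). For any $Q$, Lemma~\ref{lem:nec} therefore gives $\tau_0>0$ and $\lambda\le\lambda_0$ with $W(\tau_0s_0)=M_{P_\lambda}(s_0)$. Here $\lambda>0$ because $W\neq1$, and $\delta(s_0;\tau_0;P_\lambda)=0$.

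Put $A:=\chi_P/\chi_\nom$, $B:=N/N_\nom-A$, and
\[
\Phi_\tau(s):=\frac{\delta(s;\tau;P)}{\delta(s;\tau;P_\nom)}=A(s)+Q(\tau s)B(s).
\]
Since $\delta$ is affine in the plant coefficients, $\Phi_{\tau_0}(s_0)=-x$, where
\[
x:=(1-\lambda)/\lambda\ge x_0:=(1-\lambda_0)/\lambda_0>0.
\]
Moreover, $B(s_0)\ne0$ because $A$ omits $(-\infty,0]$. Define
\[
b(t):=\frac{B(ts_0)}{B(s_0)},\qquad a(t):=A(ts_0)-b(t)A(s_0).
\]
These functions do not depend on $Q$, and $b(1)=1$, $a(1)=0$. Choose $\kappa>1$ such that
\[
|b(t)-1|+|a(t)|/x_0<\sin(\pi-2\varphi)
\]
for $t\in[1/\kappa,\kappa]$. The same value $Q(\tau_0s_0)$ appears in $\Phi_{\tau_0}(s_0)$ and $\Phi_{\tau_0/t}(ts_0)$, and eliminating it gives $\Phi_{\tau_0/t}(ts_0)=-xb(t)+a(t)$. For $t\in[1/\kappa,\kappa]$, this number is at distance less than $x\sin(\pi-2\varphi)$ from $-x$. Hence
\begin{equation}\label{eq:arg}
|\Arg\Phi_{\tau_0/t}(ts_0)|>2\varphi.
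\end{equation}

Now let $\tau\in\Rcal(Q)$. All plants on the segment are stabilized, so $\Phi_\tau$ omits $(-\infty,0]$ on $\HH$. Then $\sqrt{\Phi_\tau}$ maps the open right half-plane into itself and is positive on $(0,\infty)$. By the Schwarz--Pick lemma, it does not increase the hyperbolic distance to $(0,\infty)$, which is an increasing function of $|\Arg s|$. This gives the classical positive-real bound $|\Arg\Phi_\tau(s)|\le2|\Arg s|$. By \eqref{eq:arg}, $\tau_0/t\notin\Rcal(Q)$ for all $t\in[1/\kappa,\kappa]$.
\end{proof}

This obstruction arises because the whole filter is scaled with $\tau$. The control law in \eqref{eq:loop} can be written as
\[
\bar u=Ce+\frac{Q(\tau s)}{1-Q(\tau s)}\big(Ce-P_\nom^{-1}y\big).
\]
Multiplying the last term by a fixed unit $U(s)$ amounts to replacing $Q(\tau s)$ in \eqref{eq:loop} by
\begin{equation}\label{eq:Qtilde}
\widetilde Q_\tau(s):=\frac{U(s)Q(\tau s)}{1-Q(\tau s)+U(s)Q(\tau s)}.
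\end{equation}
With this change, no phase condition is needed, and $C$ and $P_\nom$ remain as they are.

\begin{theorem}\label{thm:repair}
Let $\Pcal$ be compact and convex and satisfy Assumption~\ref{ass}, and let $\mu\ge1$, $\rho\ge\nu$ be integers. There exist a unit $U$ and a Q-filter $Q$ such that, for every $\tau>0$, $\widetilde Q_\tau$ is a Q-filter of type $(\mu,\rho)$ that makes the loop internally stable for all $P\in\Pcal$. On the imaginary axis, the ratios $\widetilde Q_\tau/Q(\tau s)$ and $(1-\widetilde Q_\tau)/(1-Q(\tau s))$ are bounded in modulus above and away from zero, uniformly in $\tau$.
\end{theorem}
\begin{proof}
Define the phase center
\[
\psi(\omega):=\tfrac12\big(\max_P\theta_P(\omega)+\min_P\theta_P(\omega)\big).
\]
It is continuous on $[0,\infty]$ and vanishes at both ends. By \eqref{eq:spread} and compactness, $|\theta_P-\psi|\le\pi-3\epsilon$ for some $\epsilon>0$. Put $t=2\arctan\omega\in[0,\pi]$. By Fej\'er's theorem, a real sine polynomial $\sum_jc_j\sin jt$ approximates $\psi$ uniformly within $\epsilon$. Then
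\[
p(s):=\sum_jc_j\Big(\frac{1-s}{1+s}\Big)^j
\]
satisfies $|\im p(\ii\omega)+\psi(\omega)|\le\epsilon$. For a large integer $k$, $U:=(1+p/k)^k$ is a unit whose logarithm $L:=k\Log(1+p/k)$ is within $\epsilon$ of $p$ on $\HH$. All values $(m_P+L)(\ii\omega)$ thus lie in a rectangle
\[
G=\{|\re\zeta|\le R,\ |\im\zeta|\le\pi-\epsilon\},
\]
which is passable. Take $Q$ from Lemma~\ref{lem:suf} for this $G$.

Fix $\tau$ and $P$. For $\sigma\in[0,1]$, the function
\[
1-Q(\tau s)+Q(\tau s)\exp\big(\sigma(m_P+L)(s)\big)
\]
is continuous on $\HH$ and holomorphic inside. It has no zero on the boundary of $\HH$, by $\sigma G\subset G$, \eqref{eq:zero}, and conjugate symmetry. It equals $1$ for $\sigma=0$. By the argument principle, it has no zero in $\HH$ for $\sigma=1$, so
\[
\widetilde F_P:=1-Q(\tau s)+Q(\tau s)UM_P
\]
is a unit. The denominator in \eqref{eq:Qtilde} is $\widetilde F_{P_\nom}$. Hence the two ratios in the statement are the units $U/\widetilde F_{P_\nom}$ and $1/\widetilde F_{P_\nom}$, and $\widetilde Q_\tau$ is a Q-filter of type $(\mu,\rho)$. The uniform bounds follow by compactness, as in the proof of Theorem~\ref{thm:main}. Finally,
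\[
1-\widetilde Q_\tau+\widetilde Q_\tau M_P=\widetilde F_P/\widetilde F_{P_\nom}
\]
is a unit. Lemma~\ref{lem:delta} and \eqref{eq:F}, applied to $\widetilde Q_\tau$ with time constant $1$, give robust internal stability.
\end{proof}

By the uniform bounds, $\tau$ still sets the bandwidth, and $\widetilde Q_\tau(\ii\omega)$ runs from $0$ to $1$ at each $\omega>0$ as $\tau$ decreases from $\infty$ to $0$.

\section{Numerical Example}\label{sec:ex}

Consider $C(s)=1$ and the interval family
\[
P(s)=\frac{s+\beta}{s^2+s+\alpha},\quad \alpha\in[10,200],\ \beta\in[1,10].
\]
Here $\chi_P=s^2+2s+\alpha+\beta$, so Assumption~\ref{ass} holds. Let $P_a$ and $P_b$ be the plants with $(\alpha,\beta)=(200,1)$ and $(10,10)$. The filter $Q_1(z)=1/(1+z)$ has $W(z)=-z$. By Proposition~\ref{prop:avoid} and connectedness, it is gap-free exactly when
\begin{equation}\label{eq:first}
-\pi/2<\theta_P(\omega)<3\pi/2\quad\text{for all }P,\omega.
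\end{equation}

First let $P_\nom=P_a$. By \eqref{eq:spread},
\begin{align*}
\theta_{P_b}(7)&=\Arg\frac{10+7\ii}{1+7\ii}-\Arg\frac{-29+14\ii}{152+14\ii}\\
&\approx-196^\circ.
\end{align*}
By Theorem~\ref{thm:gap}, every Q-filter has a destabilizing band, although all plants are stable and minimum phase. For $Q_1$, a root of \eqref{eq:delta} in $\HH$ solves $\tau s+M_P(s)=0$. If $\tau$ is very large or very small, this forces $s$ to be near $0$ or $\infty$, where $\re M_P>0$, which is impossible. Thus $\Rcal(Q_1)$ contains all small and all large $\tau$ and is disconnected. For instance, $\tau=1$ and $P=P_b$ give
\[
\delta=s^4+4s^3+34s^2+241s+2010,
\]
which is not Hurwitz because $4\cdot34<241$.

Next keep $P_\nom=P_a$ but fix $\beta=1$. Then $\theta_P=-\Arg(\chi_P/\chi_\nom)\in(-\pi,\pi)$, so $\Gcal$ is passable and gap-free filters of every type exist. The filter $Q_1$ is not among them, since $\theta_P(7)\approx-155^\circ$ for $\alpha=10$.

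Now take the full family with $P_\nom=P_b$. Then $\Arg(N/N_\nom)\in[0,\pi/2)$. Also $\Arg(\chi_P/\chi_\nom)\in(-\pi,\pi/2)$. Indeed, this angle is nonpositive if $\alpha+\beta\ge20$, and for $11\le\alpha+\beta<20$,
\[
\re(\chi_P\overline{\chi_\nom})=(\alpha+\beta-\omega^2)(20-\omega^2)+4\omega^2>0,
\]
because the product is at least $-81/4$ and is negative only when $\omega^2>11$. Hence \eqref{eq:first} holds and $\Rcal(Q_1)=(0,\infty)$, although $P_a$ now leads the nominal loop by about $196^\circ$. The same mismatch that defeats every filter as a lag is tolerated by a first-order filter as a lead.

Finally, return to $P_\nom=P_a$ with the full family, and take $Q=Q_1$ and
\[
U(s)=\frac{(s+1)(s^2+2s+20)}{(s+10)(s^2+2s+201)}
\]
in \eqref{eq:Qtilde}. Then $UM_P$ is the relative response for the nominal model $P_b$, so every $\widetilde F_P$ is a unit by the preceding case. Therefore $\widetilde Q_\tau=U/(\tau s+U)$ robustly stabilizes the original design for every $\tau>0$, which no filter of the form $Q(\tau s)$ can do.

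\end{document}
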